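# Near-Tight Capacity Bounds for Multi-Hop Retrieval in Hybrid Sequence Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid sequence models pair full attention with cheaper layers that may read a few entries of its KV cache. Eitan, Yehudai and Maron showed that a Multi-hop Retrieval Attention (MuRA) block with $m$ hops composes $m$ functions on $[n]$ with logarithmic capacity, but needs capacity $\Omega(n^{1/(m+1)})$ to compose $m+1$ functions. We prove that the correct exponent is $1$ for every $m$. The required capacity is $\Omega(n\log^{(m+1)}n)$ and $O(n\log\log n)$, where $\log^{(r)}$ is the $r$-fold iterated logarithm. When recurrent layers follow the attention layer, we prove a lower bound of $\Omega(\sqrt{n\log n})$ at every retrieval depth, and raise the one-hop bound from $\Omega(\sqrt n)$ to $\Omega(\sqrt n\log n)$. A linear bound is false in that setting: one attention layer followed by one recurrent layer composes two functions with capacity $O(n^{0.98})$. The same construction gives an $O(n^{0.94})$-bit one-way number-on-the-forehead protocol for pointer jumping, to our knowledge the first with a polynomial saving.

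## 1 Introduction

Full attention is expensive on long contexts, so hybrid language models use it in only a few layers and fill the remaining depth with recurrent or sparse layers. The unit of such a model is a *hybrid block*, which contains one full-attention layer. The more a block can compute, the fewer KV caches the model needs.

Eitan, Yehudai and Maron [1] measure this power through function composition. They prove that blocks with top-$\kappa$ cache access need capacity $\Omega(\sqrt n)$ to compose two functions on $[n]$, and ask whether this is tight. They then introduce MuRA, which follows high-scoring attention links for $m$ hops. Their main result is a hierarchy: $m$ hops compose $m$ functions with capacity $O(\log n)$, whereas $m+1$ functions require $\Omega(n^{1/(m+1)})$.

This lower bound weakens quickly with $m$, and it is far from the $O(n\log n)$ capacity that suffices to store the whole input. *How much does one missing hop really cost?*

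We show that it costs nearly as much as storing the input. The proofs in [1] use number-on-the-forehead (NOF) protocols, in which a player sees all function tables but one. We show that a block can be simulated by players who each see a single table. The only part of the block that escapes this simulation is the state of the recurrent layers placed after attention. That state turns out to give a polynomial advantage.

| Block | Functions | Lower bound in [1] | New lower bound | New upper bound |
|---|---|---|---|---|
| $m$-hop MuRA, $m\ge2$ | $m+1$ | $\Omega(n^{1/(m+1)})$ | $\Omega(n\log^{(m+1)}n)$ | $O(n\log\log n)$ |
| One-hop MuRA | $2$ | $\Omega(\sqrt n)$ | $\Omega(n\log\log n)$ | $O(n\log\log n)$ |
| Top-$\kappa$ access with recurrence | $2$ | $\Omega(\sqrt n)$ | $\Omega(\sqrt n\log n)$ | $O(n^{0.98})$ |
| $m$ hops with recurrence, $m\ge2$ | $m+1$ | not covered | $\Omega(\sqrt{n\log n})$ | $n^{1-\Omega(1/\log^2 m)}$ |

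The contributions are as follows.

- **A near-tight hierarchy.** We determine the capacity that an $m$-hop MuRA block needs for $m+1$ functions within a factor $O(\log\log n)$, and within a constant factor for $m=1$ (Theorem 3.1).
- **A hierarchy that allows recurrence.** We prove a tradeoff for blocks with both multi-hop retrieval and post-attention recurrence. Its exponent does not depend on $m$ (Theorem 3.2).
- **Sublinear composition without retrieval.** A conventional hybrid block composes any fixed number of functions with polynomially sublinear capacity (Theorem 4.1).
- **A polynomial saving for pointer jumping.** The NOF problem used in [1] has an $O(n^{0.94})$-bit protocol (Theorem 4.2). Thus no better lower bound for that problem could have given Theorem 3.1.

## 2 Hybrid Blocks: Architectures and Capacity

We first define a class of blocks that contains both architectures of [1]. We then state the task and the measure of size. Logarithms are to base two, and $[n]=\{1,\dots,n\}$. The numbers of hops and functions are constants in all asymptotic statements.

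### 2.1 Components and Structure

**Definition 2.1.** A *recurrent layer* of width $d$ has a fixed initial state $\mathbf h_0\in\mathbb R^d$ and arbitrary maps $\phi,\psi$. On inputs $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^d$, it computes states $\mathbf h_i=\phi(\mathbf h_{i-1},\mathbf x_i)$ and outputs $\mathbf y_i=\psi(\mathbf h_i,\mathbf x_i)$.

**Definition 2.2.** A *full-attention layer* with $h$ heads maps each input $\mathbf z_t\in\mathbb R^d$ linearly to vectors $\mathbf q_t^j,\mathbf k_t^j,\mathbf v_t^j\in\mathbb R^{d/h}$, for $j\in[h]$. At position $i$, head $j$ returns

$$\frac{\sum_{t\le i}\omega^j_{i,t}\mathbf v^j_t}{\sum_{t\le i}\omega^j_{i,t}},\qquad \omega^j_{i,t}=\exp\Big(\langle\mathbf q^j_i,\mathbf k^j_t\rangle\big/\sqrt{d/h}\Big).$$

The layer outputs $\mathbf z_i$ plus a linear projection of the concatenated head outputs.

Let $\mathrm{Top}_{j,\kappa}(s)$ be the ranked list of the $\min\{\kappa,s-1\}$ positions $t<s$ with largest $\omega^j_{s,t}$. Later positions win ties. Given integers $\kappa_1,\dots,\kappa_m\ge0$, define

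$$\mathcal N_{j,0}(i)=\{i\},\qquad \mathcal N_{j,r}(i)=\mathcal N_{j,r-1}(i)\cup\bigcup_{s\in\mathcal N_{j,r-1}(i)}\mathrm{Top}_{j,\kappa_r}(s).\tag{1}$$

The *retrieved cache* $\mathbf C_i$ contains, for each head $j$, the ranked lists used in (1) and the keys and values at the positions in $\mathcal N_{j,m}(i)$.

**Definition 2.3.** An *$m$-hop block* consists of $L_{\rm pre}$ recurrent layers, then one full-attention layer, then any number of post-attention layers of two kinds.

- A *stateless* layer outputs $\psi(\mathbf x_i,\mathbf C_i)$, for an arbitrary map $\psi$.
- A *recurrent* layer is as in Definition 2.1, with $\mathbf C_i$ as an extra argument of both maps. There are $L_{\rm rec}$ such layers.

The top-$\kappa$ access blocks of [1] are one-hop blocks, and *conventional* hybrid blocks are those with $\kappa_1=0$. A *MuRA block* has $L_{\rm rec}=0$. Each of its post-attention layers forms new queries from $\mathbf x_i$ and attends to the cached keys and values in $\mathcal N_{j,m}(i)$. A layer may also use fewer hops or smaller widths $\kappa_r$. These smaller neighborhoods are determined by $\mathbf C_i$, so MuRA layers are stateless layers in our sense.

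As in [1], the embedding is an arbitrary function of a token and its position, and the answer is an arbitrary function of the final representation. Scalars have $p$ bits, and we take $p\ge\log N$. Appendix A specifies the arithmetic and treats smaller $p$.

### 2.2 Function Composition and Capacity

**Definition 2.4.** In *$M$-function composition*, the input lists the tables of $f_1,\dots,f_M:[n]\to[n]$ in this order, followed by a query $x\in[n]$. Its length is $N=Mn+1$. A block computes the task if it answers $(f_1\circ\cdots\circ f_M)(x)$ on every input.

**Definition 2.5.** Put $K=\prod_{r=1}^m(\kappa_r+1)$. The *access capacity*, *post-attention memory* and *capacity* of a block are

$$T=pd(L_{\rm pre}+K),\qquad R=pdL_{\rm rec},\qquad C=T+R.$$

Stateless layers are free. For bounded $L_{\rm pre}$, the capacity $C$ is within a constant factor of the measures in Theorems 2.7 and 3.4 of [1].

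**Remark.** The measures in [1] omit $L_{\rm pre}$, but it must be bounded or charged for any such lower bound to hold. Indeed, take $N-1$ pre-attention layers of constant width, and let layer $l$ store the token at position $N-l$. The final token carries the address of $f_M(x)$. Whenever it meets the layer storing its current address, it replaces that address by the next one in the chain, or by the answer. The addresses decrease, so this stack computes the composition. We compare throughout with the bounds of [1] read with this correction.

## 3 Expressivity Limitations of Multi-Hop Retrieval

### 3.1 The Capacity of MuRA Blocks

Our main theorem determines the cost of a missing hop within a doubly logarithmic factor.

**Theorem 3.1.** *Let $m\ge1$.*

*(a) Suppose an $m$-hop block with $L_{\rm rec}=0$, such as a MuRA block, computes $M$-function composition for some $M>m$. If $\log^{(m+1)}n>4$, then*

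$$C\ \ge\ \frac{n\log^{(m+1)}n}{16m}.$$

*(b) There is an $m$-hop MuRA block with $\kappa_1=\dots=\kappa_m=1$ that computes $(m+1)$-function composition with $C=O(n\log\log n)$.*

The full proof is in Appendices B.1 and B.2.

*Proof sketch.* Give each table to one player. After the players announce their pre-attention states, each hop takes one round of simultaneous messages. An adversary answers each round by fixing one more table, so that the pointer lands on an entry of the next table that is still uncertain. After $m$ rounds, the required entry of $f_1$ is undetermined.

For (b), split $f_1$ into about $\log n$ chunks, and remember which chunk each $f_2(y)$ points to. The last hop then fetches $f_2(y)$ and its chunk together. ∎

### 3.2 Blocks with Post-Attention Recurrence

A post-attention state can depend jointly on all the tables. We treat it as an arbitrary advice string.

**Theorem 3.2.** *If an $m$-hop block computes $M$-function composition, where $M>m$ and $n\ge3$, then*

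$$T\left(1+\frac{2R}{\log(n/2)}\right)\ \ge\ \frac{n}{24m}.$$

*In particular, $C=\Omega(\sqrt{n\log n})$. For $m=1$, the stronger bound $C=\Omega(\sqrt n\log n)$ holds.*

The full proof is in Appendix B.3.

*Proof sketch.* Run the same adversary against $k=\Theta(n/(mT))$ queries at once. At the end, $k/2$ entries of $f_1$ are jointly uncertain. By causality, one advice string serves all the queries, so it must contain $\Omega(k\log n)$ bits. ∎

**Remark.** The $\Omega(\sqrt n)$ bound of [1] is therefore not tight. The theorem does not decide whether its exponent $1/2$ is optimal.

## 4 The Expressive Power of Post-Attention Recurrence

The assumption $L_{\rm rec}=0$ in Theorem 3.1 is necessary.

**Theorem 4.1.** *For every fixed $M\ge2$, there is a conventional hybrid block, consisting of one full-attention layer followed by one recurrent layer, that computes $M$-function composition with*

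$$C=O\Big(n^{\,1-1/(50\lceil\log M\rceil^2)}\Big).$$

*For $M=2$, this is $O(n^{0.98})$.*

The full proof is in Appendices B.4 and B.5.

*Proof sketch.* We construct a short linear sketch of a square array. From it, any column can be recovered by reading a small, fixed set of rows. A composition reduces to transpositions of arrays with side length about $\sqrt n$, together with operations inside rows. The recurrent layer accumulates the sketches. Since the rows to be read depend only on the current token, one attention layer can fetch them. ∎

For $m\ge2$, MuRA blocks and conventional blocks are thus incomparable. With $m$ functions, $m$-hop MuRA needs capacity $O(\log n)$ [1, Theorem 3.3], while conventional blocks need $\Omega(\sqrt n\log n)$. With $m+1$ functions, a conventional block can be polynomially smaller than every $m$-hop MuRA block.

The construction also applies to the communication problem used in [1]. In a *one-way NOF protocol*, player $P_{M+1}$ sees all the functions but not $x$. For $i\le M$, player $P_i$ sees everything except $f_i$. The players broadcast once each, in the order $P_{M+1},\dots,P_2$, and then $P_1$ answers.

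**Theorem 4.2.** *For every $M\ge2$, $M$-function composition has a deterministic one-way NOF protocol with $O(n^{0.94})$ bits of communication.*

The proof is in Appendix B.6.

## 5 Related Work

**Expressivity of sequence models.** The closest work is [1], from which we take the architectures, the task and the arithmetic conventions. Peng et al. [2] proved composition lower bounds for one attention layer by exchanging partial attention sums. Chen et al. [3] and Ye et al. [4] treat several attention layers, with much smaller exponents. Sanford et al. [5] apply multiparty pointer chasing to recurrent and subquadratic models.

**Pointer chasing.** Near-linear bounds for players with private tables are classical [6, 7]. Iterated logarithms appear in the bounds of Damm, Jukna and Sgall [8] and of Ponzio, Radhakrishnan and Venkatesh [9]. Our adversary uses a known fixed-set lemma [10, 11], which Mao, Yang and Zhang [12] and Viola [13] applied to two-party pointer chasing. Running many queries against one advice string follows Viola and Wigderson [14]. Our additions are the simulation of retrieval by players with private tables, and an adversary that handles the set-up messages, the hops and the advice together.

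**NOF protocols and coding.** For three-player pointer jumping with a Boolean output, the best earlier upper bound we know is $O(n\log\log n/\log n)$. It is due to Pudlák, Rödl and Sgall [15] for permutations, and to Brody and Sanchez [17], following [16], for general functions. With output in $[n]$, the earlier bound is $O(n\log\log n)$ [8], and Theorem 3.1(b) adapts the idea of that protocol. Our protocol keeps the outline of [15, 17]: one player sends linear checks, and another sends raw table entries.

Lemma B.4 is a binary form of the Croot–Lev–Pach argument that Dvir and Edelman [18] used for matrix non-rigidity. A related degree-splitting argument appears in Babai et al. [19]. Coded transposition also underlies the external-memory sorting algorithm of Li, Li and Liu [20], who attribute the mechanism to OpenAI's work on integer multiplication.

## 6 Conclusion

A MuRA block that is one hop short needs capacity $n^{1+o(1)}$, at every retrieval depth. Recurrence after attention lowers this cost polynomially, but not below $\sqrt{n\log n}$.

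Two gaps remain. For MuRA with $m\ge2$, the factor multiplying $n$ lies between $\log^{(m+1)}n$ and $\log\log n$. For top-$\kappa$ access blocks and two functions, the exponent lies between $1/2$ and $0.98$. Our constructions are asymptotic and use the unrestricted maps that the model permits. We make no claim that training finds them.

## A Additional Preliminaries

**Finite precision.** Scalars are $p$-bit fixed-point numbers with grid spacing $\delta$. Following [1], each weight $\omega^j_{i,t}$ is a positive quantized exponential determined by $\mathbf q_i^j$ and $\mathbf k_t^j$. Each product $\omega^j_{i,t}\mathbf v^j_t$ is quantized, the numerator and denominator are summed exactly, and their quotient is quantized. Our constructions round the exponential to the grid, with minimum value $\delta$.

If $p<\log N$, the lower-bound proofs hold with $p$ replaced by $\lceil\log N\rceil$ in the definition of $T$. This changes $T$ by a factor $O(\log n)$ and leaves $R$ unchanged. The resulting bounds still exceed those of [1].

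**Lookups by attention.** A *word* is an integer in $\{0,\dots,N\}$. Suppose each $\mathbf z_t$ contains $1,t,t^2$, an address $a\in[N]$ and $a^2$. Take $d/h$ to be a power of four, and let $\delta$ be the largest power of two not exceeding $1/(4N^2)$. With $\Lambda=\lceil\ln(1/\delta)\rceil$, use the zero-padded vectors

$$\mathbf q_t=\Lambda\sqrt{d/h}\,(2a,-1,-a^2),\qquad \mathbf k_s=(s,s^2,1).$$

The logit is exactly $-\Lambda(a-s)^2$. Hence position $a$ has weight $1$, and every other position has weight $\delta$. This has two consequences.

- If $a<t$, then $a$ is the unique top-$1$ predecessor of $t$.
- If $a\le t$ and the value coordinates are words, each output coordinate is within $N^2\delta+\delta<1/2$ of the corresponding coordinate of $\mathbf v_a$. Rounding recovers $\mathbf v_a$.

Each head may have its own address. The output projection can copy the results into coordinates where $\mathbf z_t$ is zero. For $d\le N^{O(1)}$, precision $p=O(\log N)$ suffices.

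## B Theorem Proofs

### B.1 The Communication Argument

Fix an $m$-hop block that computes $M$-function composition, with $M>m$. Set $f_{m+2},\dots,f_M$ to the identity. For $i\in[m+1]$, player $i$ knows only $f_i$ and owns the positions of its table. Player $m+1$ also owns the positions of the identity tables.

**Lemma B.1.** *There is a protocol with messages of fixed lengths and the following form.*

1. *In a set-up phase independent of $x$, players $1,\dots,m+1$ broadcast in order, sending $pdL_{\rm pre}$ bits each.*
2. *The query $x$ is announced, and $m$ rounds follow. A message depends only on the sender's table, $x$, the set-up and strictly earlier rounds. Each player sends at most $4pdK$ bits over all rounds.*
3. *The answer is determined by $x$, the transcript and an $R$-bit advice string. The advice depends on the tables but not on $x$.*

*Proof.*

**Set-up.** Each player continues the pre-attention computation over its own positions and broadcasts the final states of all $L_{\rm pre}$ layers. It then knows the attention inputs $\mathbf z_t$ at its positions. Once $x$ is announced, everyone knows $\mathbf z_N$.

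**Retrieval.** Call $(t,\mathbf q_t^j,\mathbf k_t^j,\mathbf v_t^j)$ the *record* of $t$ in head $j$. We maintain that, after round $r$, the records of $\mathcal N_{j,r}(N)$ and the lists defining this set are public. This holds for $r=0$.

In round $r$, for each head $j$ and each $s\in\mathcal N_{j,r-1}(N)$, every player sends the records of the best $\kappa_r$ predecessors of $s$ among its own positions. Short lists are padded. Every member of $\mathrm{Top}_{j,\kappa_r}(s)$ occurs in its owner's list. Everyone can compute the weights from the records and merge the lists, which preserves the invariant.

For each head, the number of records sent by one player is at most

$$\sum_{r=1}^m\kappa_r\prod_{u<r}(\kappa_u+1)=K-1.$$

A record takes at most $p+3pd/h$ bits. Since $h\le d$, retrieval costs each player at most $4pd(K-1)$ bits.

**Full attention.** In round one, each player also sends its contributions to the attention numerators and denominators at position $N$. These are $d+h$ sums of at most $2p$ bits each, so they cost at most $4pd$ bits. Together with the public contribution of position $N$, they determine the attention output there.

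**Post-attention layers.** Let the advice consist of the states of all post-attention recurrent layers at position $N-1$. By causality, it does not depend on $x$. The advice, the attention output and $\mathbf C_N$ determine the rest of the forward pass. ∎

The *density* of $\mathcal A\subseteq[n]^n$ is $|\mathcal A|/n^n$. Call a nonempty set $\mathcal A$ *$\lambda$-spread on $X\subseteq[n]$* if a uniform $f\in\mathcal A$ satisfies

$$\Pr[f|_I=\alpha]\le(\lambda/n)^{|I|}\qquad\text{for all }I\subseteq X\text{ and }\alpha\in[n]^I.$$

We include the short proof of the fixed-set lemma [10, 11].

**Lemma B.2.** *Let $\mathcal A$ have density at least $2^{-D}$, and let $\lambda>1$. There are a set $F\subseteq[n]$ with $|F|\le D/\log\lambda$ and a nonempty $\mathcal A'\subseteq\mathcal A$ that is $\lambda$-spread on $[n]\setminus F$.*

*Proof.* Choose a largest $F$ for which some $\alpha$ satisfies $\Pr_{f\in\mathcal A}[f|_F=\alpha]\ge(\lambda/n)^{|F|}$. The empty set qualifies. Let $\mathcal A'$ consist of the members of $\mathcal A$ with this restriction. A violation of spreadness outside $F$ would give a larger qualifying set. Finally,

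$$(\lambda/n)^{|F|}\,2^{-D}n^n\le|\mathcal A'|\le n^{n-|F|},$$

which gives $\lambda^{|F|}\le2^D$. ∎

**Lemma B.3.** *Let $k\ge1$ be an integer and let $\lambda_1,\dots,\lambda_{m+1}>1$. Suppose that*

$$k+\frac{T}{\log\lambda_{m+1}}\le n\tag{2}$$

*and that, for every $i\in[m]$,*

$$\frac{4kT\lambda_{i+1}}{n\log\lambda_i}+\frac{(k-1)\lambda_{i+1}^2}{n}\le\frac1{2m}.\tag{3}$$

*Then $R\ge\frac k2\log(n/\lambda_1)$.*

*Proof.* We may assume $\lambda_1<n$. We maintain a set $\mathcal A_i$ of possible tables for each player.

**Fixing the set-up.** In speaking order, fix each player's most frequent set-up message given the preceding ones. Let $\mathcal A_i$ be the set of tables that produce it. Each $\mathcal A_i$ has density at least $2^{-pdL_{\rm pre}}\ge2^{-T}$.

Shrink $\mathcal A_{m+1}$ using Lemma B.2 with parameter $\lambda_{m+1}$. By (2), it becomes $\lambda_{m+1}$-spread on some set $X_0$ of size $k$. We run the protocol on every query in $X_0$.

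**The invariant.** After stage $r\in\{0,\dots,m\}$, with $i=m+1-r$, the following statements hold.

- The sets $\mathcal A_{i+1},\dots,\mathcal A_{m+1}$ are singletons.
- For each query in $X_0$, the set-up and the first $r$ rounds are constant on $\mathcal A_1\times\dots\times\mathcal A_{m+1}$.
- $\mathcal A_i$ is $\lambda_i$-spread on a set $X_r\subseteq(f_{i+1}\circ\dots\circ f_{m+1})(X_0)$ with $|X_r|\ge k(1-\frac1{2m})^r$.
- The sets $\mathcal A_1,\dots,\mathcal A_{i-1}$ have been restricted only by fixing most frequent messages.

These statements hold for $r=0$, where the empty composition is the identity.

**One more round.** Let $r<m$. For each player $u<i$, the $k$-tuple of its messages in round $r+1$ now depends only on $f_u$. Restrict $\mathcal A_u$ to the most frequent tuple. The messages fixed so far for player $i-1$ have total length at most $pdL_{\rm pre}+4kpdK\le4kT$. Thus $\mathcal A_{i-1}$ has density at least $2^{-4kT}$.

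By Lemma B.2, we can shrink $\mathcal A_{i-1}$ so that it is $\lambda_{i-1}$-spread outside a set $F$ with $|F|\le4kT/\log\lambda_{i-1}$.

Draw $f$ uniformly from $\mathcal A_i$, which has not changed during this stage. For distinct $y,y'\in X_r$, spreadness gives

$$\Pr[f(y)\in F]\le\frac{|F|\lambda_i}{n},\qquad \Pr[f(y)=f(y')]\le\frac{\lambda_i^2}{n}.$$

Using $|X_r|\le k$ and (3), we obtain

$$\mathbb E\,|f(X_r)\setminus F|\ \ge\ |X_r|-|X_r|\frac{|F|\lambda_i}{n}-\binom{|X_r|}{2}\frac{\lambda_i^2}{n}\ \ge\ |X_r|\Big(1-\frac1{2m}\Big).$$

Fix $f_i\in\mathcal A_i$ attaining at least this value, and put $X_{r+1}=f_i(X_r)\setminus F$. Players $i,\dots,m+1$ now have fixed tables, so their messages in round $r+1$ are also constant. This restores the invariant.

**Counting advice strings.** After stage $m$, only $f_1$ varies, and all $k$ transcripts are constant. The advice therefore determines the answers to all queries in $X_0$, and hence determines $f_1|_{X_m}$. By spreadness, this restriction takes at least $(n/\lambda_1)^{|X_m|}$ values on $\mathcal A_1$. Since $|X_m|\ge k(1-\frac1{2m})^m\ge k/2$, we get $2^R\ge(n/\lambda_1)^{k/2}$. ∎

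### B.2 Proof of Theorem 3.1

**Lower bound.** Here $R=0$ and $C=T$. Put $k=1$ and $c=\max\{2,8mT/n\}$, and define

$$\lambda_{m+2}=1,\qquad\lambda_i=2^{c\lambda_{i+1}}\quad(1\le i\le m+1).$$

Since $T/c\le n/(8m)$, conditions (2) and (3) hold. Lemma B.3 then forces $\lambda_1\ge n$.

Let $\mu_i=2c\lambda_i$. Since $2c\le2^c$ for $c\ge2$, we have $\mu_i\le2^{c+c\lambda_{i+1}}\le2^{\mu_{i+1}}$. Starting from $n\le\mu_1$ and taking logarithms $m+1$ times gives

$$\log^{(m+1)}n\le\mu_{m+2}=2c.$$

The left side exceeds $4$, so $c>2$. Hence $c=8mT/n$, which proves (a).

**Upper bound: the pre-attention layer.** Split the table of $f_1$ into at most $\lceil\log n\rceil$ consecutive chunks, each of length at most $\lceil n/\log n\rceil$. One recurrent layer buffers the current chunk and outputs all of it at the chunk's last position. While reading $f_2$, the layer stores for each $y$ the index of the chunk containing position $f_2(y)$.

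The state takes $O(n\log\log n)$ bits. With $p=\Theta(\log n)$, width $d=O(n\log\log n/\log n)$ accommodates this state. It also leaves room in the layer's output for a chunk, the lookup coordinates and blank coordinates for the results.

**Upper bound: retrieval.** Use two lookup heads, and regard the query as the only token of table $m+2$. For a token with value $y$, the recurrent layer supplies the following addresses.

- In a table $i\ge4$, both heads point to the entry $f_{i-1}(y)$.
- In table $3$, head one points to the entry $f_2(y)$. Head two points to the end of the chunk containing position $f_2(y)$.
- In tables $1$ and $2$, both heads point to position $1$.

In each head, the $m$-hop neighborhood of the query is a chain of exactly $m+1$ positions. Let $y=(f_3\circ\dots\circ f_{m+1})(x)$, which is $x$ when $m=1$. The first chain ends at the entry $f_2(y)$. The second ends at the chunk containing the entry $f_1(f_2(y))$.

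**Upper bound: decoding.** The value of head one is the token on table $2$ and zero elsewhere. The value of head two is the buffered chunk at chunk ends and zero elsewhere. Set the output projection of full attention to zero.

One MuRA layer with zero queries averages over each chain. It returns $f_2(y)$ and the required chunk, both divided by $m+1$, with error at most $\delta$ in each coordinate. The unembedding rescales, rounds and selects $f_1(f_2(y))$. The capacity is $pd(1+2^m)=O(n\log\log n)$. ∎

### B.3 Proof of Theorem 3.2

**Any retrieval depth.** Take every $\lambda_i=2$ and $k=\lfloor n/(24mT)\rfloor$. Suppose $k\ge1$. Then $k,T\le n/24$, so (2) holds. The left side of (3) is at most $12kT/n\le1/(2m)$. Lemma B.3 gives $R\ge\frac k2\log(n/2)$, which is also true when $k=0$. Therefore

$$\frac n{24mT}<k+1\le1+\frac{2R}{\log(n/2)}.$$

Since $T,R\le C$, it follows that $C=\Omega(\sqrt{n\log n})$.

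**One hop.** We may assume $T\le n/2$ and $\log n\ge20$. Take

$$\lambda_2=2,\qquad\lambda_1=\sqrt n,\qquad k=\Big\lfloor\frac{n\log n}{40T}\Big\rfloor\ge1.$$

Since $T\ge p\ge\log n$, we have $k\le n/40$, so (2) holds. The left side of (3) is at most $16/40+4/40=1/2$. Lemma B.3 gives

$$R\ge\frac{k\log n}4\ge\frac{n\log^2n}{320\,T}.$$

Hence $C\ge2\sqrt{RT}=\Omega(\sqrt n\log n)$. ∎

### B.4 Sketches for Transposition and Composition

**Notation.** Assume $n$ is large. Put $w=\lceil\sqrt n\rceil$, and choose an even $\ell$ such that $Q=2^\ell$ satisfies $2w\le Q<8w$. Let $G=\mathbb F_2^\ell$. Partition $[n]$ into intervals $I_b$, indexed by $b\in G$, of length at most $w$. We call them *segments*, and allow them to be empty. Encode $\{0,\dots,n\}$ in $\Sigma=\mathbb F_2^{\lceil\log(n+1)\rceil}$, with $0$ as the zero vector.

Write $|z|$ for Hamming weight and $H$ for binary entropy. For a parameter $\rho\in(0,1/2)$, set

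$$B_t=\{z\in G:\min(|z|,\ell-|z|)\le t\rho\ell\},\qquad \Gamma=2Q^{(1+H(1/2-\rho))/2}.$$

The minimum is the distance from $z$ to the subgroup $\{\mathbf 0,\mathbf 1\}$, so $B_s+B_t\subseteq B_{s+t}$. The entropy bound on binomial sums gives $|B_t|\le2Q^{H(t\rho)}$ when $t\rho\le1/2$.

**Lemma B.4.** *For $s\in G$, let $\tau_s$ act on functions $F:G\to\mathbb F_2$ by $(\tau_sF)(b)=F(b+s)$. There are linear maps $S_s,L_s$ with $\tau_s=S_s+L_s$ such that $\operatorname{rank}L_s\le\Gamma$ and $(S_sF)(b)$ depends only on $F|_{b+B_1}$.*

*Proof.* First suppose $|s|\le\ell/2$. Identify $s$ with its support, and choose $E\supseteq s$ with $|E|=\ell/2$. Put $\Delta_i=\mathrm{id}+\tau_{e_i}$ and $\Delta_I=\prod_{i\in I}\Delta_i$. Then

$$\tau_s=\prod_{i\in s}(\mathrm{id}+\Delta_i)=\sum_{I\subseteq s}\Delta_I.$$

Let $S_s$ be the sum of the terms with $|I|\le\rho\ell$, and let $L_s$ be the sum of the others. The map $\Delta_I$ is a sum of shifts of weight at most $|I|$, so $S_s$ has the required locality.

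For the rank, use the monomial basis $z^A=\prod_{i\in A}z_i$, with $A\subseteq[\ell]$. We have $\Delta_Iz^A=z^{A\setminus I}$ if $I\subseteq A$, and $\Delta_Iz^A=0$ otherwise. So $L_s$ lowers the degree in the variables of $E$ by more than $\rho\ell$.

The number of monomials with $|A\cap E|\ge(\frac12+\rho)\frac\ell2$ is at most

$$2^{\ell/2}\,2^{H(1/2-\rho)\ell/2}=\Gamma/2.$$

All other monomials are mapped into the span of those with $|A\cap E|<(\frac12-\rho)\frac\ell2$. There are at most $\Gamma/2$ of these as well. Hence $\operatorname{rank}L_s\le\Gamma$.

If $|s|>\ell/2$, write $\tau_s=\tau_{\mathbf 1}\tau_{s+\mathbf 1}$ and decompose the second factor. Multiplication by $\tau_{\mathbf 1}$ preserves rank. It also preserves locality, because $B_1+\mathbf 1=B_1$. ∎

**Lemma B.5.** *There is an $\mathbb F_2$-linear map $\mathrm{sk}$ from arrays $U:G\times G\to\Sigma$ to strings of at most $Q\Gamma$ symbols of $\Sigma$ with the following property. For every $b$, column $b$ of $U$ is determined by $\mathrm{sk}(U)$ and the rows of $U$ indexed by $b+B_1$.*

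*Proof.* For each $s\in G$, define the diagonal $F_s(z)=U(z,z+s)$. Apply Lemma B.4 to each bit of the symbols. The sketch lists, for every $s$, the coordinates of $L_sF_s$ in a fixed basis of the image of $L_s$. Then

$$U(b+s,b)=F_s(b+s)=(S_sF_s)(b)+(L_sF_s)(b).$$

The first term uses only rows in $b+B_1$, and the sketch determines the second. As $s$ varies, this recovers all of column $b$. ∎

The next lemma lets us arrange any set of at most $w$ requests without collisions.

**Lemma B.6.** *Let $J=\lceil4\log n\rceil$. There are maps $\beta_1,\dots,\beta_J:[n]\to G$, each injective on every segment, with the following property. The elements of any $Y\subseteq[n]$ with $|Y|\le w$ can be placed in distinct slots of $[J]\times G$, with each $y$ in a slot of the form $(j,\beta_j(y))$.*

*Proof.* Choose the restriction of each $\beta_j$ to each segment as an independent uniform injection. By Hall's theorem, failure gives a set $Y$ of some size $u\in[w]$ whose permitted slots all lie in a set $Z$ of size $u-1$.

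Fix $Y$ and $Z$, and expose the values $\beta_j(y)$ one at a time. For each $j$, the set $Z$ allows some number $v\le Q/2$ of values. Suppose $a$ values in the current segment have already been exposed for this $j$, and all were allowed. The next is allowed with probability $(v-a)/(Q-a)\le1/2$. So all $uJ$ slots lie in $Z$ with probability at most $2^{-uJ}$.

The total failure probability is at most $\sum_{u\ge1}(nJQ\,2^{-J})^u$, which is less than $1$ for large $n$. ∎

**Three arrays.** Fix these maps, and fix one placement for each set $Y$. For $f,g:[n]\to[n]$ and $j\in[J]$, define the following arrays on $G\times G$.

- $U_j^f(b,z)=f(y)$ if $y\in I_b$ and $\beta_j(y)=z$. The entry is $0$ if there is no such $y$.
- $W_j^g(b,z)$ is the element in slot $(j,z)$ of the placement of the set $g(I_b)$. The entry is $0$ if that slot is empty.
- $V_j^{f,g}(z,b)=f(W_j^g(b,z))$, with the convention $f(0)=0$.

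They have three properties.

**(P1)** Row $b$ of $U_j^f$ is determined by $f|_{I_b}$, and row $b$ of $W_j^g$ by $g|_{I_b}$. Column $b$ of $V_j^{f,g}$ is determined by $g|_{I_b}$ and $(f\circ g)|_{I_b}$, since it involves $f$ only on $g(I_b)$.

**(P2)** Column $z$ of $U_j^f$ and column $z$ of $W_j^g$ determine row $z$ of $V_j^{f,g}$. Indeed, the first column lists $f$ on $\beta_j^{-1}(z)$, and every nonzero entry of the second lies in that set.

**(P3)** The restriction $g|_{I_b}$ and column $b$ of each of $V_1^{f,g},\dots,V_J^{f,g}$ determine $(f\circ g)|_{I_b}$. Indeed, if $x\in I_b$ and $g(x)$ occupies slot $(j,z)$, then $f(g(x))=V_j^{f,g}(z,b)$.

### B.5 Proof of Theorem 4.1

**Summaries.** Write $f_{a:c}=f_a\circ\dots\circ f_c$. For $a<c$, put $e=\lfloor(a+c)/2\rfloor$, and call $f_{a:e}$ and $f_{e+1:c}$ the *halves* of $f_{a:c}$. The summary $\sigma_c$ consists of the following sketches, for all $a\le c$ and $j\in[J]$:

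$$\mathrm{sk}\big(U_j^{f_{a:c}}\big),\qquad\mathrm{sk}\big(W_j^{f_{a:c}}\big),\qquad\mathrm{sk}\big(V_j^{f_{a:e},\,f_{e+1:c}}\big)\ \text{ if }a<c.$$

All the summaries together take $O(M^2Q\Gamma\log^2n)$ bits.

**Claim.** *Let $t=2\lceil\log(c-a+1)\rceil$. For every $b$, the restriction $f_{a:c}|_{I_b}$ is determined by $\sigma_1,\dots,\sigma_c$ and the entries of $f_a,\dots,f_c$ on the segments indexed by $b+B_t$.*

We use induction on $c-a$. The case $a=c$ is immediate. Otherwise, let $f,g$ be the halves. The parameter of each half is at most $t-2$. Since $B_2+B_{t-2}\subseteq B_t$, the given data determine $f$ and $g$ on every segment indexed by $b+B_2$.

By (P1), we know the rows of $U_j^f$ and $W_j^g$ indexed by $b+B_2$. Lemma B.5 gives their columns indexed by $b+B_1$. By (P2), we know the rows of $V_j^{f,g}$ indexed by $b+B_1$. A second use of Lemma B.5 gives column $b$ of this array. Property (P3) completes the induction.

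**The attention layer.** Set $t_*=2\lceil\log M\rceil$ and $\rho=1/(2t_*+2)$. Then $t_*\rho=1/2-\rho$, so $|B_{t_*}|\le\Gamma$.

Regard the query as a token of table $M+1$. A token of table $c$ with value $v\in I_b$ reads the entries of $f_1,\dots,f_{c-1}$ on all segments indexed by $b+B_{t_*}$. There are at most $Mw\Gamma$ such entries, and all precede the token. Their addresses depend only on $v$ and the token's position, so the embedding can supply them.

Use one lookup head of dimension $16$ for each entry, and let unused heads point to position $1$. The representation needs three coordinates per head, for the address, its square and the result. Four shared coordinates hold $1$, the position, its square and the token. These fit in width $d=16h$.

**The recurrent layer.** While reading table $c$, the layer holds $\sigma_1,\dots,\sigma_{c-1}$, an accumulator for $\sigma_c$, and a buffer for the current segment.

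At the token $v=f_c(y)$, it rounds the attention outputs. By the claim, it can then compute $f_{a:c-1}(v)=f_{a:c}(y)$ for every $a<c$. It appends these values and $v$ to the buffer.

At the end of a segment $I_{b'}$, the buffer holds $f_{a:c}|_{I_{b'}}$ for all $a\le c$. By (P1), these restrictions determine row $b'$ of each array $U$ and $W$ sketched in $\sigma_c$, and column $b'$ of each array $V$. The layer extends each such row or column by zeros, adds its sketch to the accumulator, and clears the buffer. Empty segments contribute zero. By linearity, the accumulator equals $\sigma_c$ when table $c$ ends.

At the query, the layer uses the claim to compute $f_{1:M}(x)$ and outputs it.

**Capacity.** Precision $p=\Theta(\log n)$ and width $d=O(M^2Q\Gamma\log n)$ accommodate both the heads and the state. Thus $C=O(M^2Q\Gamma\log^2n)$. Pinsker's inequality gives $H(1/2-\rho)\le1-2\rho^2/\ln2$. Since $Q=\Theta(\sqrt n)$,

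$$Q\Gamma=O\big(n^{(3+H(1/2-\rho))/4}\big)=O\big(n^{1-\rho^2/(2\ln2)}\big).$$

Finally, $\rho\ge1/(6\lceil\log M\rceil)$ and $72\ln2<50$. The strict inequality absorbs the logarithmic factors. ∎

### B.6 Proof of Theorem 4.2

Put $f=f_1$ and $g=f_2\circ\dots\circ f_M$, and let $I_b$ be the segment containing $x$. Use Appendix B.4 with $\rho=0.29$. Only three players act.

**Player $P_{M+1}$ (knows $f,g$)** sends $\mathrm{sk}(V_j^{f,g})$ for every $j\in[J]$.

**Player $P_2$ (knows $f,x$)** sends the columns of $U_j^f$ indexed by $b+B_1$, for every $j\in[J]$.

**Player $P_1$ (knows $g,x$)** computes every $W_j^g$ itself. By (P2), it obtains the rows of $V_j^{f,g}$ indexed by $b+B_1$. Lemma B.5 gives column $b$ of each of these arrays, and (P3) gives $f(g(x))$.

**Communication.** The messages have total length $O\big(Q(\Gamma+|B_1|)\log^2n\big)$. We have $H(0.29)<0.869$ and $H(0.21)<0.742$, so both $\Gamma$ and $|B_1|$ are at most $2Q^{0.871}$. The cost is therefore $O(n^{0.9355}\log^2n)=O(n^{0.94})$. ∎
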